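\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Hk}{\mathcal{H}_{\mathrm{ker}}}
\newcommand{\Hf}{\mathcal{H}_{\mathrm{rf}}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\left\| #1 \right\|}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\err}{err}

\title{Classifying Parities with Kernels:\\ The Exact Polynomial Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nearly all proofs that kernel methods fail to learn sparse parities bound a surrogate loss or restrict the norm of the predictor. They do not say how well a kernel predictor can \emph{classify}, since its sign may be correct when its values are far from the labels. We answer this question for all kernels that treat the $n$ input bits symmetrically, and all labels that depend on a constant number of bits. With $N$ examples, where $n^D\ll N\le n^{D+1-\delta}$, the smallest classification error of any such kernel predictor converges to the error of the best degree-$D$ polynomial threshold function. Nothing is assumed about the norm, the margin or the training algorithm, and the kernel may be chosen after seeing the data. For $k$-sparse parities the number of examples needed is $n^{\Theta(\sqrt k)}$, and we determine the constant in the exponent. This gives a superpolynomial separation, in classification error, between trained depth-two networks and all such kernel methods.
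\end{abstract}

\section{Introduction}

Sparse parities have become the standard example of a task on which neural networks outperform linear methods. Daniely and Malach \cite{DM} gave a family of distributions on which gradient descent on a depth-two network learns $k$-sparse parities. They also showed that a linear predictor over a fixed embedding has large hinge loss on this family, unless its dimension or its norm is exponential in $k$. For the square loss, $n^{\Omega(k)}$ features or examples are needed regardless of the norm \cite{KMS,Hsu}.

These bounds do not address accuracy, which is what the experiments in \cite{DM} measure. The difference is real. A $k$-bit parity is orthogonal to all polynomials of degree less than $k$, yet it agrees on $99\%$ of the inputs with the sign of a polynomial of degree $O(\sqrt k)$ \cite{ABFR}. So the $n^{\Omega(k)}$ bound is false for classification. Moreover, a sign can be decided by cancellations between huge coefficients, at scales that no $L^2$ estimate detects. It is therefore conceivable that a well-chosen kernel classifies parities of every size with a fixed polynomial number of examples.

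How accurate can a kernel classifier be? We give an exact answer for every kernel that is invariant under permutations of the coordinates. This includes the Gaussian, Laplace and polynomial kernels, and the neural tangent kernels of fully connected networks of any depth. With between $n^D$ and $n^{D+1}$ examples, these kernels can match the best degree-$D$ polynomial threshold function of the relevant bits, and they can do no better. The same lower bound holds for the network of \cite{DM} with its first layer frozen, even if every neuron may learn its own activation function.

\subsection{Related Work}

For regression, Ghorbani, Mei, Misiakiewicz and Montanari \cite{GMMM} proved that rotation-invariant kernels with $n^{D+1-\delta}$ examples do no better than polynomials of degree $D$; see also \cite{MMM,DWY}. We prove the counterpart of this theorem for classification of sparse targets. The closest classification result is due to Wei, Lee, Liu and Ma \cite{WLLM}. For one problem with two relevant coordinates, they show that predictors built from the two-layer ReLU tangent kernel need $\Omega(n^2)$ examples to get below some constant error.

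For arbitrary embeddings, Kamath, Montasser and Srebro \cite{KMS} raised the question of lower bounds under the zero-one loss. They observed, using \cite{AW}, that superpolynomial bounds would imply lower bounds for depth-two threshold circuits. For the class of all parities on $n$ bits, the dimension is known to lie between $\Omega(n)$ and $n^{O(\sqrt n)}$ \cite{BHKR}. Wunderlich \cite{Wun} recently showed that approximating this class with margin $1$ requires norm $2^{\Omega(n^{1/4})}$. The distribution-free separation of \cite{Bar} concerns the dimension needed for exact representation.

In contrast to \cite{WLLM}, we treat all symmetric kernels, all sparse targets and all polynomial sample sizes, and we obtain the limiting error itself. In contrast to \cite{DM,Wun}, we make no assumption on norms or margins and we obtain the correct exponent of $n$. On the other hand, we do not treat arbitrary embeddings.

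Our proof borrows several ideas. Random blocks of coordinates appear in Peres's work on noise stability \cite{Peres}. Lemma \ref{lem:signs} is related to the theorems that bounded independence fools halfspaces \cite{DGJSV,GOWZ}. Bounding moments by tensor contractions is a standard method for homogeneous sums \cite{NPR}. Our upper bounds are easy consequences of known facts, and the contribution is the lower bound.

\section{Problem Setting}

The instance space is $\{\pm1\}^n$ and the labels are $\pm1$. We set $\sign(0)=1$, and write $\sgn$ for the three-valued sign. The symbol $\circ$ denotes the coordinatewise product. We write $\cP_D$ for the polynomials of degree at most $D$ on a Boolean cube whose dimension is clear from the context.

\paragraph{The distributions.}
Let $\nu$ be any distribution on $\{\pm1\}^k\times\{\pm1\}$. A sample $(x,y)\sim\cD_\nu$ has $(x_1,\dots,x_k,y)\sim\nu$, and its other $n-k$ bits are uniform and independent. By symmetry, the location of the $k$ relevant bits will not matter. Define
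\[
\err(f)=\Pr_{(x,y)\sim\cD_\nu}[\sign f(x)\ne y],
\qquad
e_D(\nu)=\min_{p\in\cP_D}\ \Pr_{(z,y)\sim\nu}[\sign p(z)\ne y].
\]
The number $e_D(\nu)$ does not depend on $n$. For a class $\mathcal H$ let $\err(\mathcal H)=\min_{f\in\mathcal H}\err(f)$.

Up to scaling of the inputs, the family of \cite{DM} is given by the following distribution $\nu_k$, for odd $k$. With probability $1/2$ the point $z$ is uniform, and otherwise it is $\pm(1,\dots,1)$ with a uniform sign. The label is $y=\prod_j z_j$.

\paragraph{Kernel predictors.}
Given training inputs $x^{(1)},\dots,x^{(N)}$, a kernel method outputs a function $\sum_i\alpha_iK(x^{(i)},x)+\alpha_0$. Suppose that $K$ is \emph{permutation-invariant}, that is, unchanged when the same permutation of coordinates is applied to both arguments. Then $K(x',x)$ depends only on $\ip{x',x}$, $\ip{\one,x'}$ and $\ip{\one,x}$. So the output belongs to
\[
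\Hk=\Big\{x\mapsto\sum_{i=1}^N\sigma_i\big(\ip{x^{(i)},x},\ip{\one,x}\big)\ :\ \sigma_1,\dots,\sigma_N:\Z^2\to\R\Big\}.
\]
The functions $\sigma_i$ are arbitrary. Thus $\Hk$ covers every loss and regularizer, every data-dependent choice of a permutation-invariant kernel, and even a different such kernel at each example.

\paragraph{Random features.}
Fix $\rho\in(0,1)$. Let $a_1,\dots,a_N\in\{-1,0,1\}^n$ have independent entries, equal to $1$ and to $-1$ with probability $\rho/2$ each. Define
\[
\Hf=\Big\{x\mapsto\sum_{i=1}^N\sigma_i(\ip{a_i,x})\ :\ \sigma_1,\dots,\sigma_N:\Z\to\R\Big\}.
\]
For $\rho=2/3$ this contains the network of \cite{DM}, of width $2N$, with its first-layer weights held at initialization.

\medskip
Unless stated otherwise, all parameters other than $n$ and $N$ are constants, and $n\to\infty$. An event has \emph{overwhelming probability} if its probability is $1-n^{-\omega(1)}$.

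\section{Main Result}

Our main result determines the best classification error of a kernel predictor.

\begin{theorem}\label{thm:kernel}
Fix $k$, $\nu$, an integer $D\ge0$ and $\delta,\epsilon\in(0,1)$. Draw $N$ independent training examples from $\cD_\nu$.
\begin{enumerate}
\item If $N\le n^{D+1-\delta}$, then with probability $1-o(1)$,
\[
\err(\Hk)\ge e_D(\nu)-\epsilon .
\]
The same holds if the training inputs are drawn from any distribution whose density, relative to the uniform distribution, is bounded by a constant.
\item If $N/n^D\to\infty$, then with probability $1-o(1)$ some predictor for the kernel $(1+\ip{x',x}/n)^D$ has error at most $e_D(\nu)+\epsilon$.
\end{enumerate}
In particular, if $n^D\ll N\le n^{D+1-\delta}$ then $\err(\Hk)\to e_D(\nu)$ in probability.
\end{theorem}

For example, take the parity of three uniform bits. As $N$ passes $n$, $n^2$ and $n^3$, the best accuracy climbs from $1/2$ to $3/4$, then to $7/8$, and then to $1$.

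The lower bound follows from the corresponding statement for random features.

\begin{theorem}\label{thm:rf}
Fix $k$, $\nu$, an integer $D\ge0$ and $\rho,\delta,\epsilon\in(0,1)$. If $N\le n^{D+1-\delta}$, then with probability $1-o(1)$ over $a_1,\dots,a_N$,
\[
\err(\Hf)\ge e_D(\nu)-\epsilon .
\]
\end{theorem}

We now specialize to parities. Let $\Phi$ be the standard normal distribution function.

\begin{corollary}\label{cor:parity}
Consider the distribution $\cD_{\nu_k}$.
\begin{enumerate}
\item For $1\le D\le k$ we have $e_D(\nu_k)=\frac12\Phi(-D/\sqrt k)+O(1/\sqrt k)$, with an absolute constant. Hence, for fixed $k$ and $\epsilon\in(0,1/4)$, the number of examples needed for $\Hk$ to contain a predictor of error $\epsilon$ is
\[
n^{\Phi^{-1}(1-2\epsilon)\sqrt k\,+\,O_\epsilon(1)} .
\]
\item Let $k=k(n)\to\infty$ with $k\le n/2$, and let $N$ be polynomial in $n$. With probability $1-o(1)$, both $\err(\Hk)$ and $\err(\Hf)$ are at least $1/4-o(1)$.
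\end{enumerate}
\end{corollary}

Error $1/4$ is achieved by outputting a single relevant bit. By comparison, \cite[Theorem 2]{DM} states that gradient descent on the population loss reaches error $\epsilon$ on the same distribution with only $\mathrm{poly}(k/\epsilon)$ neurons and steps, for $k\ge7$ and $n\ge\mathrm{poly}(k/\epsilon)$.

\section{Proof of Theorem \ref{thm:kernel}}

Let $g(z)=2^k(\nu(z,1)-\nu(z,-1))$. Then $|g|\le2^k$ and, for uniform $z$, $\E|g(z)|\le1$. With $x$ and $z$ uniform,
\begin{equation}\label{eq:cor}
1-2\err(f)=\E_x\big[g(x_{[k]})\sign f(x)\big],
\qquad
\gamma_D:=1-2e_D(\nu)=\max_{p\in\cP_D}\E_z\big[g(z)\sign p(z)\big].
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:kernel}, assuming Theorem \ref{thm:rf}]
\emph{Part 1.} Adding training inputs enlarges $\Hk$, so we may take $N=\lfloor n^{D+1-\delta}\rfloor$. Suppose that the training density is at most $C$; for $\cD_\nu$ we can take $C=2^k$. By rejection sampling, with probability $1-o(1)$ the training inputs are contained in a list of $N'=\lceil2CN\rceil$ independent uniform points. We use this list instead.

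Next we write the uniform distribution in \eqref{eq:cor}, up to $o(1)$, as a mixture of cubes on which $\ip{\one,x}$ is constant. Let $R$ be the last $\lfloor n/2\rfloor$ coordinates. Group the coordinates outside $[k]\cup R$ into fixed pairs, leaving out at most one. Draw $x$ uniformly, choose random distinct partners $j'\in R$ for $j=1,\dots,k$, and overwrite $x_{j'}$ with $-x_j$. The density of the resulting point is
\[
\E_{\text{partners}}\prod_{j\le k}(1-x_jx_{j'})=\prod_{j\le k}\Big(1-\frac{x_j}{|R|}\sum_{v\in R}x_v\Big)+O(1/n).
\]
It is bounded and tends to $1$ in probability. So \eqref{eq:cor} changes by $o(1)$, uniformly in $f$.

Call a pair $(j,j')$ \emph{free} if it is one of the $k$ new pairs, or a fixed pair with $x_j\ne x_{j'}$. Condition on the list of free pairs and on all the bits outside them. With probability $1-o(1)$ there are $n'\ge n/10$ free pairs. Their bits $\xi_j=x_j=-x_{j'}$ are uniform and independent, $\ip{\one,x}$ is constant, and
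\[
\ip{x^{(i)},x}=\text{const}_i+2\sum_ja_{ij}\xi_j,\qquad a_{ij}=\tfrac12\big(x^{(i)}_j-x^{(i)}_{j'}\big).
\]
Thus every $f\in\Hk$ restricts to a member of $\Hf$ in dimension $n'$, with $\rho=1/2$ and $N'\le(n')^{D+1-\delta/2}$. By Theorem \ref{thm:rf}, with probability $1-o(1)$ over the training inputs, the conditional correlation of every $f$ is at most $\gamma_D+\epsilon$. By Markov's inequality, with probability $1-o(1)$ over the training inputs this holds for all but an $o(1)$ fraction of the conditionings. Averaging proves the claim.

\emph{Part 2.} The kernel equals $\ip{\phi(x'),\phi(x)}$, where $\phi$ lists nonzero multiples of the $O(n^D)$ multilinear monomials of degree at most $D$. Write an optimal polynomial as $\ip{w,\phi(x)}$, and project $w$ onto the span of the $\phi(x^{(i)})$. This gives a kernel predictor that agrees with the polynomial whenever $\phi(x)$ lies in that span. Among any $N+1$ feature vectors, only $O(n^D)$ lie outside the span of the others. So a test point falls outside the span with probability $O(n^D/N)=o(1)$, and Markov's inequality completes the proof.
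\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:parity}]
We recall the bounds of \cite{ABFR} for the parity $\chi$ of $k$ uniform bits. Let $p\in\cP_D$ with $D<k$. Adding a small constant, we may assume that $p$ has no zeros. Suppose that $\sign p$ errs on fewer than $\sum_{i\le(k-D-1)/2}\binom ki$ points. Then some nonzero $q$ of degree at most $(k-D-1)/2$ vanishes on all of them. This gives $\E[\chi pq^2]>0$, which is impossible since $\deg(pq^2)<k$.

Conversely, let $a=\lfloor(k-D)/2\rfloor$ and $b=\lceil(k-D)/2\rceil$. Take a degree-$D$ polynomial in the Hamming weight whose sign agrees with $\chi$ on the layers $a,\dots,a+D$. It errs on every second layer outside this range, that is, on $\sum_{i<a}\binom{k-1}i+\sum_{i<b}\binom{k-1}i$ points. By the Berry--Esseen theorem, both counts are $2^k(\Phi(-D/\sqrt k)+O(1/\sqrt k))$.

For odd $k$ and $D\ge1$, this polynomial is correct on the two middle layers, which contain an antipodal pair. After negating some variables, and the polynomial if necessary, that pair is $\pm(1,\dots,1)$. This gives the formula for $e_D(\nu_k)$, and part 1 follows from Theorem \ref{thm:kernel}.

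For part 2, choose a constant $D$ with $N\le(n/2)^D$, and a constant $k_0>D$. Fixing the test bits $k_0+1,\dots,k$ turns each predictor into a predictor of the same kind on the remaining coordinates. It turns the label into $\pm\prod_{j\le k_0}x_j$. On the remaining coordinates the training density is at most $2^{k_0}$. Apply Theorems \ref{thm:kernel} and \ref{thm:rf} to both signs of the label. They show that the error on the uniform half of $\cD_{\nu_k}$ is at least $\Phi(-D/\sqrt{k_0})-O(1/\sqrt{k_0})-o(1)$. Now let $k_0\to\infty$.
\end{proof}

\section{Proof of Theorem \ref{thm:rf}}

The main difficulty is that the neurons are strongly dependent once $N\gg n$. Their low-degree parts can cancel to any precision, so there is no natural scale at which to approximate $\sign f$. The proof has two steps.

\textbf{Restricting to a small cube.} We restrict $f$ to a random cube of constant dimension $m$, and allow the classifier to add any polynomial of degree $D$ on that cube. Then only the restriction modulo $\cP_D$ matters, and the low-degree parts disappear exactly. We show that if this restriction does not single out the relevant coordinates, it is useless for classification.

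\textbf{Comparing with independent neurons.} Modulo $\cP_D$, the neurons behave as if they were independent. We prove this first for moments, which is where $N\le n^{D+1-\delta}$ is used. We then pass from moments to signs, choosing a separate scale for each linear functional. In the independent model all $m$ coordinates play the same role, so the first step applies.

We may assume that $N=\lfloor n^{D+1-\delta}\rfloor$. All estimates are uniform in $\sigma_1,\dots,\sigma_N$. The moment computation is given in the appendix.

\subsection{Restricting to a Small Cube}

Fix $m>k$. Partition $[n]$ into blocks $B_1,\dots,B_m$ by placing each $j\le k$ in $B_j$, and every other coordinate in an independent uniform block. Let $x$ be uniform. For $s\in\{\pm1\}^m$, let $x^s$ be obtained from $x$ by multiplying the coordinates in $B_b$ by $s_b$, for each $b$. For $f\in\Hf$ define
\[
F(s)=f(x^s)=\sum_{i=1}^N\sigma_i(\ip{G_i,s}),
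\qquad\text{where}\quad
G_i=\Big(\sum_{j\in B_b}a_{ij}x_j\Big)_{b\le m}\in\Z^m .
\]
For any $F:\{\pm1\}^m\to\R$ let
\[
\Gamma(F)=\max_{u\in\{\pm1\}^k}\ \max_{p\in\cP_D}\ \E_s\big[g(u\circ s_{[k]})\,\sign(F(s)+p(s))\big]\in[-1,1].
\]
The point $x^s$ is uniform, and its first $k$ bits are $x_{[k]}\circ s_{[k]}$. Hence \eqref{eq:cor} gives
\begin{equation}\label{eq:Gamma}
1-2\err(f)\le\E\,\Gamma(F).
\end{equation}

We first observe that $\Gamma$ depends on finitely many signs.

\begin{lemma}\label{lem:pattern}
There are $c_1,\dots,c_d:\{\pm1\}^m\to\R$, all orthogonal to $\cP_D$ and depending only on $m$ and $D$, such that $\Gamma(F)$ is a function of
$\pi(F)=(\sgn\ip{c_1,F},\dots,\sgn\ip{c_d,F})$.
\end{lemma}

\begin{proof}
For each $h:\{\pm1\}^m\to\{\pm1\}$, the condition $\sign(F+p)=h$ is a finite system of weak and strict homogeneous linear inequalities in $F+p$. Eliminate $p$ by Fourier--Motzkin elimination. Each resulting inequality is a combination of the original ones in which $p$ cancels. So it has the form $\ip{c,F}\ge0$ or $\ip{c,F}>0$ with $c\perp\cP_D$. Collect these $c$ over all $h$. Then $\pi(F)$ determines which $h$ are attainable.
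\end{proof}

The next lemma says that a single additional function, however complicated, cannot help with most placements of the relevant bits.

\begin{lemma}\label{lem:one}
For every $\epsilon>0$ there is $m>k$ with the following property. If $F:\{\pm1\}^m\to\R$ is random and its law is invariant under permutations of the $m$ coordinates, then $\E\,\Gamma(F)\le\gamma_D+\epsilon$.
\end{lemma}

\begin{proof}
Let $m=kL$ and split $[m]$ into disjoint $k$-tuples $A_1,\dots,A_L$. Define $\Gamma_l$ like $\Gamma$, with $A_l$ in place of $[k]$. By invariance, it suffices to bound $\frac1L\sum_l\Gamma_l(F)$ for every fixed $F$. Let $u_l,p_l$ attain $\Gamma_l(F)$, and write $g_l(s)=g(u_l\circ s_{A_l})$.

We first replace $F$ by a few of the polynomials $-p_l$. Draw independent uniform indices $l_1,\dots,l_R\in[L]$. Define
\[
\varphi_{l,r}=\sign(p_l-p_{l_r})\quad(1\le r\le R),\qquad \varphi_{l,0}\equiv-1 .
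\]
For each $s$, let $r(s)$ minimize $p_{l_r}(s)$ among the $r$ with $F(s)+p_{l_r}(s)\ge0$. Set $r(s)=0$ if there is no such $r$. Suppose that $\sign(F(s)+p_l(s))\ne\varphi_{l,r(s)}(s)$. Then $F(s)+p_l(s)$ is nonnegative and strictly smaller than every nonnegative $F(s)+p_{l_r}(s)$. For a uniform $l$ this has probability at most $1/(R+1)$, since $l,l_1,\dots,l_R$ are exchangeable. So we can fix $l_1,\dots,l_R$ such that, with $h_r(s)=\one[r(s)=r]$,
\[
\frac1L\sum_l\Gamma_l(F)\le\sum_{r=0}^R\frac1L\sum_l\E[h_r\,g_l\,\varphi_{l,r}]+\frac{2^{k+1}}{R+1}.
\]

We next remove the dependence of $h_r$ on $s_{A_l}$. Let $T$ be the averaging operator that resamples each bit independently with probability $\eta$. By \cite{DRST,HKM}, this resampling changes the sign of any degree-$D$ polynomial with probability at most $\omega_D(\eta)$, where $\omega_D$ does not depend on $m$ and $\omega_D(\eta)\to0$ as $\eta\to0$. It changes $g_l$ with probability at most $k\eta$. Since $T$ is self-adjoint, replacing $h_r$ by $Th_r$ changes each expectation above by at most $2^{k+1}(\omega_D(\eta)+k\eta)$.

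Let $h_{r,l}$ be the average of $Th_r$ over $s_{A_l}$. In terms of Fourier coefficients,
\[
\sum_l\E(Th_r-h_{r,l})^2\le\sum_{S\subseteq[m]}|S|(1-\eta)^{2|S|}\,\widehat{h_r}(S)^2\le\frac1\eta .
\]
So replacing $Th_r$ by $h_{r,l}$ costs at most $2^k/\sqrt{\eta L}$ on average over $l$. The function $h_{r,l}$ is nonnegative and does not depend on $s_{A_l}$. Once the other bits are fixed, $\varphi_{l,r}$ is the sign of a degree-$D$ polynomial in $s_{A_l}$. Therefore $\E[h_{r,l}\,g_l\,\varphi_{l,r}]\le\gamma_D\E h_r$. Since $\sum_rh_r=1$, we obtain
\[
\frac1L\sum_l\Gamma_l(F)\le\gamma_D+\frac{2^{k+1}}{R+1}+2^{k+1}(R+1)\Big(\omega_D(\eta)+k\eta+\frac1{\sqrt{\eta L}}\Big).
\]
Choose $R$ large, then $\eta$ small, and then $L$ large.
\end{proof}

\subsection{Comparing with Independent Neurons}

Fix the weights $a_1,\dots,a_N$. The \emph{independent model} consists of independent vectors $\tilde G_1,\dots,\tilde G_N\in\Z^m$, defined as follows. Let $\ell=2\lfloor\rho n/(2m)\rfloor$. Draw $\tilde e_i\in\{0,1\}^m$ uniformly subject to $\sum_b\tilde e_{ib}\equiv\norm{a_i}_1\pmod 2$. Then let $\tilde G_{ib}$ be a sum of $\ell+\tilde e_{ib}$ fresh uniform signs. The law of $\tilde G_i$ is invariant under permutations and sign changes of its coordinates. Put
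\[
\tilde F(s)=\sum_i\sigma_i(\ip{\tilde G_i,s}).
\]

Call $\psi:\Z^m\to\R$ \emph{balanced} if, for every $G$, the function $u\mapsto\psi(u\circ G)$ on $\{\pm1\}^m$ is orthogonal to $\cP_D$. A family $\psi=(\psi_1,\dots,\psi_N)$ of functions $\Z^m\to[-1,1]$ is \emph{$\beta$-admissible} if one of the following holds:
\begin{itemize}
\item[(I)] $\sum_i\E|\psi_i(\tilde G_i)|\le\beta$;
\item[(II)] every $\psi_i$ is balanced, and $\sum_i\E\,\psi_i(\tilde G_i)^2\le\beta$.
\end{itemize}
Write $X(\psi)=\sum_i\psi_i(G_i)$ and $\tilde X(\psi)=\sum_i\psi_i(\tilde G_i)$. The moments of these sums are nearly the same in the two models.

\begin{lemma}\label{lem:moments}
Fix $m,t,\beta$. With probability $1-o(1)$ over the weights, there is an event $\cG$ for the partition, of probability $1-o(1)$, such that
\[
\Big|\E\Big[\prod_{l=1}^{t'}X(\psi^l)\,\Big|\,\cG\Big]-\E\prod_{l=1}^{t'}\tilde X(\psi^l)\Big|=o(1),
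\]
uniformly over $t'\le t$ and all $\beta$-admissible families $\psi^1,\dots,\psi^{t'}$.
\end{lemma}

Although this lemma involves only bounded functions, it determines the signs for arbitrary activations.

\begin{lemma}\label{lem:signs}
Fix $m$ and $\epsilon>0$. With probability $1-o(1)$ over the weights, for all $\sigma_1,\dots,\sigma_N$ the laws of $\pi(F)$ and $\pi(\tilde F)$ are within total variation distance $\epsilon$.
\end{lemma}

\begin{proof}
Let $\eta=\epsilon/(4d+2)$, and let $\beta$ be a large constant chosen below. Fix one functional $c\in\{c_1,\dots,c_d\}$. We will build a few admissible sums that certify $\sgn\ip{c,F}$. The certificate is never wrong, and in the independent model it is usually available. Until the last step, all probabilities refer to the independent model.

\emph{Choosing the scale.} Define
\[
W_i(G)=\sum_sc(s)\sigma_i(\ip{G,s}),\qquad M_i(G)=\max_{u\in\{\pm1\}^m}|W_i(u\circ G)| .
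\]
We omit the argument when it is $G_i$ or $\tilde G_i$, so the quantity of interest is $W=\sum_iW_i$. Since $c\perp\cP_D$, each $W_i$ is balanced. Also, $M_i(u\circ G)=M_i(G)$ for all $u$.

If $\sum_i\Pr[M_i>0]\le\beta$, set $\tau=0$. Otherwise, by continuity, choose $\tau>0$ with
\[
\sum_i\E\min(1,M_i^2/\tau^2)=\beta .
\]
In this case we use Esseen's inequality \cite{Esseen}. For independent $W_i$ with independent copies $W_i'$, it states that $W$ lies in any given interval of length $\tau$ with probability at most
\[
C\Big(\sum_i\E\min\big(1,(W_i-W_i')^2/\tau^2\big)\Big)^{-1/2},
\]
where $C$ is absolute. The values $W_i(u\circ G)$ have mean zero over $u$, so two of them differ by at least $M_i(G)$. Hence $M_i\le2\max_u|W_i(u\circ\tilde G_i)-W_i'|$. Since $u\circ\tilde G_i$ has the same law as $\tilde G_i$, the sum in Esseen's inequality is at least $\beta/2^{m+2}$. We fix $\beta=\beta(m,\eta)$ so large that
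\begin{equation}\label{eq:anti}
\Pr[|W|<2\tau]\le\eta .
\end{equation}

Call $i$ \emph{active} if $M_i>\tau$. In both cases the expected number of active indices is at most $\beta$. Write
\[
W=\tau V+J,\qquad J=\sum_iW_i\one[M_i>\tau],\qquad V=\sum_i\frac{W_i}{\tau}\one[M_i\le\tau],
\]
with $V=0$ if $\tau=0$. The sum $V$ is admissible of type (II). It has mean zero and variance at most $\beta$, so $\Pr[|V|>R]\le\eta$ for $R=\lceil\sqrt{\beta/\eta}\,\rceil$.

\emph{Describing $J$ by counts.} The \emph{mass} of a set of indices is its expected number of active members. Start with singletons, and repeatedly merge two groups whose total mass is at most $\eta/\beta$. This ends with $K\le2\beta^2/\eta+1$ groups, each a singleton or of mass at most $\eta/\beta$. The probability that some group has two active members is at most $(\eta/\beta)\cdot\beta=\eta$.

Let $J_r$ be the contribution of group $r$ to $J$, and let $q_r$ be its quantile function. Extend $q_r$ by $-\infty$ on $(-\infty,0]$ and by $+\infty$ on $[1,\infty)$. For an integer $Q$, round $J_r$ down and up to the set $\{q_r(h/Q):0\le h\le Q\}$, obtaining $J_r^-\le J_r\le J_r^+$. Put $J^\pm=\sum_rJ_r^\pm$.

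We can write $J_r=q_r(U_r)$ with independent $U_r$, uniform on $(0,1)$. Then $q_r(U_r-1/Q)\le J_r^-$ and $J_r^+\le q_r(U_r+1/Q)$. Shifting all the $U_r$ by $\pm1/Q$ changes their joint law by at most $K/Q$ in total variation. So for every real $\zeta$,
\[
\Pr[\sgn(J^+-\zeta)\ne\sgn(J^--\zeta)]\le\E[\sgn(J^+-\zeta)-\sgn(J^--\zeta)]\le4K/Q .
\]
Choose a constant $Q$ so that, with probability at least $1-\eta$, these signs agree at $\zeta=\tau v$ for all integers $|v|\le R+1$.

The finite quantiles of group $r$ cut $\R$ into at most $2Q$ cells, which are points and open intervals. For each group and cell, count the active $i$ in the group with $W_i$ in the cell. These counts are admissible sums of type (I). They determine whether every group has at most one active member, and if so they determine $J^-$ and $J^+$.

\emph{The certificate.} We define $\Theta_{-1},\Theta_0,\Theta_1\in[0,1]$ as functions of $V$ and the counts. All three are zero if some group has two active members. Otherwise, if $\tau=0$, let $\Theta_z=\one[\sgn J^-=\sgn J^+=z]$. If $\tau>0$, let
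\[
v^-=\max\{v:J^-\ge\tau v\},\qquad v^+=\min\{v:J^+\le\tau v\},
\]
over integers $|v|\le R+1$, with $\max\emptyset=-\infty$ and $\min\emptyset=+\infty$. Let $\Theta_1$ and $\Theta_{-1}$ be $V+v^-$ and $-V-v^+$, clipped to $[0,1]$, and let $\Theta_0=0$.

For all values of the vectors, in either model, $\Theta_z>0$ implies $\sgn W=z$. Outside the four events of probability at most $\eta$ described above, $\Theta_{\sgn W}=1$. This is immediate for $\tau=0$. If $\tau>0$ and $W\ge2\tau$, then $v^-=\min(\lfloor J/\tau\rfloor,R+1)$, and so $V+v^-\ge1$. The case $W\le-2\tau$ is symmetric.

\emph{Comparing the models.} Carry out the construction for each of $c_1,\dots,c_d$. Let $X$ and $\tilde X$ list all the resulting admissible sums in the two models. Their length is bounded by a constant. For $z\in\{-1,0,1\}^d$, let $\Theta_z$ be the product of the $d$ corresponding certificates. Then
\begin{equation}\label{eq:cert}
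\Theta_z(X)\le\one[\pi(F)=z],\qquad\Theta_z(\tilde X)\le\one[\pi(\tilde F)=z],\qquad\sum_z\E\,\Theta_z(\tilde X)\ge1-4d\eta .
\end{equation}
The counts are integers, so $\Theta_z$ is $1$-Lipschitz in the $\ell_1$ distance. It extends to a $[0,1]$-valued $1$-Lipschitz function of real arguments.

Since $e^v\le1+v+v^2$ on $[-1,1]$, every admissible sum satisfies $\E e^{\pm\tilde X(\psi)}\le e^{2\beta}$. It follows that there is a constant $t$ such that, if the mixed moments of order at most $t$ of a random vector $Y$ are within $1/t$ of those of $\tilde X$, then
\[
|\E\,\Theta(Y)-\E\,\Theta(\tilde X)|\le\eta/3^d
\]
for every $[0,1]$-valued $1$-Lipschitz $\Theta$. Indeed, suppose there were counterexamples with $t\to\infty$. Along a subsequence, the vectors $\tilde X$ converge weakly and in all moments. The limit has a finite moment generating function near zero, so it is determined by its moments. Then the vectors $Y$ converge weakly to the same limit, a contradiction.

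Apply Lemma \ref{lem:moments} with this $t$, and let $Y$ be $X$ conditioned on $\cG$. By \eqref{eq:cert}, both $\Pr[\pi(F)=z\mid\cG]$ and $\Pr[\pi(\tilde F)=z]$ are at least $\E\,\Theta_z(\tilde X)-\eta/3^d$. Summing over $z$, the total variation distance is at most $(4d+1)\eta+\Pr[\cG^c]\le\epsilon$.
\end{proof}

The theorem now follows by combining the lemmas.

\begin{proof}[Proof of Theorem \ref{thm:rf}]
Take $m$ from Lemma \ref{lem:one}, and apply Lemma \ref{lem:signs} with $\epsilon/2$. The law of $\tilde F$ is invariant under permutations of the coordinates. By \eqref{eq:Gamma} and Lemma \ref{lem:pattern}, with probability $1-o(1)$ over the weights, every $f\in\Hf$ satisfies
\[
1-2\err(f)\le\E\,\Gamma(F)\le\E\,\Gamma(\tilde F)+\epsilon\le\gamma_D+2\epsilon=1-2e_D(\nu)+2\epsilon.\qedhere
\]
\end{proof}

\section{Discussion and Future Work}

We have shown that, on sparse targets, symmetric kernels classify exactly as well as polynomial threshold functions, and that each additional degree costs a factor of $n$ in the number of examples. Arbitrary coefficients and irregular kernels give nothing beyond this. For parities, the advantage of neural networks therefore holds for accuracy itself, with the exponent $k$ of regression replaced by $\Theta(\sqrt k)$.

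Several questions remain. Our proof fixes $D$ and gives no explicit rate of convergence. So for growing $k$ it yields a superpolynomial bound, and does not yield $n^{\Omega(\sqrt k)}$. Our upper bound shows that a good predictor exists, and does not say which training rules find it. It would also be interesting to treat targets that depend on all the bits, first layers with continuous weights, and tangent features at finite width. Finally, our argument uses the symmetry of the kernel, and does not settle the question of \cite{KMS} for arbitrary embeddings.

\appendix
\section{Additional Proof Details}

This appendix proves Lemma \ref{lem:moments}. We reduce the moments to moments of polynomials of bounded degree, and we bound those by tensor contractions. Write $\hat a_i=a_i/\sqrt n$, and let $\sum^*$ denote a sum over distinct indices $i_1,\dots,i_t\in[N]$. We use two known facts.

\begin{itemize}
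\item[(A)] \cite[Theorem 9.23]{OD} A nonzero polynomial $P$ of degree at most $r$ in uniform signs satisfies $\Pr[|P|\ge z\norm P_2]\le\exp(-\frac r{2e}z^{2/r})$ for $z\ge(2e)^{r/2}$. For fixed $r\ge1$ and $z=\Omega(\log^rn)$, this is $n^{-\omega(1)}$.
\item[(B)] \cite[Theorem 5.62]{Ver} Let $Y_1,\dots,Y_N$ be independent unit vectors in $\R^M$, with $M\ge N$ and $\E\,Y_iY_i^\top=I/M$. Their Gram matrix $\mathsf G$ satisfies
\[
\E\norm{\mathsf G-I}_{\mathrm{op}}\le C\Big(\log N\cdot\E\max_i\sum_{i'\ne i}\ip{Y_i,Y_{i'}}^2\Big)^{1/2}.
\]
We use this only when the right-hand side is $o(1)$.
\end{itemize}

\begin{lemma}\label{lem:split}
Fix $r\ge1$. With overwhelming probability, the following holds for every homogeneous multilinear polynomial $U$ of degree $r$ whose coefficient vector has Euclidean norm at most $1$. The vector $(U(\hat a_i))_{i\le N}$ is the sum of a vector of Euclidean norm $O(\sqrt{\log n})$ and a vector of maximum norm $O(n^{-r/2}\log^rn)$.
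\end{lemma}

\begin{proof}
Let $\phi_i$ list the multilinear monomials of degree $r$ at $\hat a_i$. Then $\norm{\phi_i}_2\le1$ and $U(\hat a_i)=\ip{U,\phi_i}$. Fix a power of two $\theta\in[n^{-r/2}\log^rn,1]$, and let $S=\{i:|U(\hat a_i)|\ge\theta\}$. It suffices to show that $|S|\le6/\theta^2$ for all $U$. Each of the $O(\log n)$ dyadic ranges then contributes $O(1)$ to the sum of squares.

Let $\varepsilon_i=\sign U(\hat a_i)$. We run the perceptron algorithm: start with $U'=0$, and add $\varepsilon_i\phi_i$ whenever some $i\in S$ has $\varepsilon_i\ip{U',\phi_i}<1$. After $h$ steps, $\norm{U'}_2^2\le3h$ and $\ip{U',U}\ge\theta h$. So the process stops within $h_0=\lfloor3/\theta^2\rfloor$ steps. At that point $\norm{U'}_2\le3/\theta$, and $|\ip{U',\phi_i}|\ge1$ for all $i\in S$.

There are at most $(2N+1)^{h_0}$ signed index sequences of length at most $h_0$. Fix one, condition on the weights that it uses, and suppose that its sum satisfies $\norm{U'}_2\le3/\theta$. For an unused index $i$, conditionally on the support of $a_i$, the polynomial $\ip{U',\phi_i}$ has $L^2$ norm at most $3/\log^rn$. By (A), the event $|\ip{U',\phi_i}|\ge1$ has probability at most $q=n^{-\omega(1)}$. These events are independent, so $h_0$ of them occur with probability at most $(Nq)^{h_0}$. A union bound gives $|S|\le2h_0$ for all $U$, except with probability $((2N+1)Nq)^{h_0}=n^{-\omega(1)}$.
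\end{proof}

For a partition $B_1,\dots,B_m$ and $\alpha\in\Z_{\ge0}^m$, let $|\alpha|=\sum_b\alpha_b$ and
\[
H_{\alpha,i}(x)=n^{-|\alpha|/2}\sum_{S:\ |S\cap B_b|=\alpha_b\ \forall b}\ \prod_{j\in S}a_{ij}x_j .
\]
Call $\lambda\in\R^N$ \emph{$\alpha$-bounded} if $\norm\lambda_1\le1$, or if $|\alpha|>D$ and $\norm\lambda_2\le1$.

\begin{lemma}\label{lem:poly}
Fix $\alpha^1,\dots,\alpha^t$, not all zero, and a partition with $|B_b|\ge n/(2m)$ for all $b$. Let
\[
\Delta=\sup\Big|\sum\nolimits^*\E_x\prod_{l=1}^t\lambda^l_{i_l}H_{\alpha^l,i_l}(x)\Big|,
\]
where the supremum is over $\alpha^l$-bounded vectors $\lambda^l$. Then $\E\Delta\le n^{-\delta/4+o(1)}$, where the expectation is over the weights.
\end{lemma}

\begin{proof}
Every quantity below is at most polynomial in $n$, so we may discard events of probability $n^{-\omega(1)}$.

\emph{Reduction to tensors.} Assign each $i\in[N]$ to a uniform class in $[t]$, and restrict $\lambda^l$ to class $l$. The original sum is $t^t$ times the expectation of the restricted sum. So we may assume that the $\lambda^l$ have disjoint supports, and then the indices are automatically distinct. A factor with $\alpha^l=0$ is a constant of modulus at most $1$, and we drop it. Let $j_l=|\alpha^l|\ge1$.

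Independently for each $l$, split each block with $\alpha^l_b>0$ into $\alpha^l_b$ parts, assigning its coordinates independently and uniformly. This gives disjoint sets $C_{l,1},\dots,C_{l,j_l}$. Write $v|_C$ for the vector $v$ with its entries outside $C$ set to zero. Then $H_{\alpha^l,i}(x)$ is a constant times the expectation of $\prod_r\ip{\hat a_i|_{C_{l,r}},x}$ over the splitting. With overwhelming probability, every intersection $C_{l,r}\cap C_{l',r'}$ is empty or has $\Omega(n)$ elements. Fix such a splitting. It suffices to bound the expected supremum of
\[
\Big|\E_x\prod_l\ip{T_l,x^{\otimes j_l}}\Big|,\qquad\text{where}\quad T_l=\sum_i\lambda_i^l\bigotimes_{r=1}^{j_l}\hat a_i|_{C_{l,r}} .
\]
We call the $j_l$ indices of $T_l$ its \emph{legs}, and write $\norm\cdot$ for the Frobenius norm. We may assume the conclusion of Lemma \ref{lem:split} for all $r\le\max_lj_l$. By Hoeffding's inequality, we may also assume that
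\begin{equation}\label{eq:inner}
|\ip{\hat a_i|_{C_{l,r}},\hat a_{i'}|_{C_{l',r'}}}|\le n^{-1/2}\log n\qquad\text{for all }i\ne i'\text{ and all }l,r,l',r'.
\end{equation}

\emph{Norms.} The sets $C_{l,r}$ are disjoint for fixed $l$. So pairing a unit tensor with a product of $h$ of the vectors $\hat a_i|_{C_{l,r}}$ gives a multilinear polynomial in $\hat a_i$, as in Lemma \ref{lem:split}. Hence, for every $\mu\in\R^N$ and every set $A$ of $h\ge0$ legs,
\[
\Big\|\sum_i\mu_i\bigotimes_{r\in A}\hat a_i|_{C_{l,r}}\Big\|\le\min\Big(\norm\mu_1,\ n^{o(1)}\big(1+\sqrt{N/n^h}\big)\norm\mu_2\Big).
\]
When $j_l>D$ we have $N\le n^{j_l-\delta}$. So in both cases of $\alpha$-boundedness, $\norm{T_l}\le n^{o(1)}$. Moreover, suppose that $A$ omits $h'\ge1$ legs and $|\theta_i|\le n^{-h'/2+o(1)}$ on the support of $\lambda^l$. Then
\begin{equation}\label{eq:fewer}
\Big\|\sum_i\lambda_i^l\theta_i\bigotimes_{r\in A}\hat a_i|_{C_{l,r}}\Big\|\le n^{-\delta/2+o(1)} .
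\end{equation}
In particular, fixing the value of one leg of $T_l$ leaves a tensor of norm at most $n^{-\delta/2+o(1)}$.

\emph{Contractions.} Contract $T_l$ with $T_{l'}$, for $l\ne l'$, along $h\ge1$ pairs of legs. We claim that the supremum of the norm of the result has expectation at most $n^{-\delta/4+o(1)}$. Up to exchanging $l$ and $l'$, there are three cases.

\begin{enumerate}
\item $\norm{\lambda^{l'}}_1\le1$. By convexity it suffices to treat a single rank-one term of $T_{l'}$. Its index is outside the support of $\lambda^l$. So \eqref{eq:inner} and \eqref{eq:fewer} give the bound $n^{-\delta/2+o(1)}$.

\item Both vectors have Euclidean norm at most $1$, $j_l,j_{l'}>D$, and $h<j_{l'}$. The entries of $\lambda^{l'}$ larger than $n^{-\delta/4}$ in modulus have $\ell_1$ norm at most $n^{\delta/4}$. By case 1 they contribute at most $n^{-\delta/4+o(1)}$. Let $\mu$ hold the other entries, and view their part of $T_{l'}$ as a matrix from the contracted legs to the free legs. Its operator norm is at most
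\[
\sup_{U,U'}\sum_i|\mu_i|\,|U(\hat a_i)|\,|U'(\hat a_i)|,
\]
over polynomials as in Lemma \ref{lem:split}, of degrees $h\ge1$ and $j_{l'}-h\ge1$. Split both value vectors by that lemma. The sum is then at most
\[
n^{o(1)}\big(\norm\mu_\infty+n^{-1/2}\norm\mu_2+n^{-j_{l'}/2}\norm\mu_1\big)\le n^{-\delta/4+o(1)},
\]
since $\norm\mu_1\le\sqrt N$. Multiplying by $\norm{T_l}$ bounds the contraction.

\item Both vectors have Euclidean norm at most $1$, and $h=j_l=j_{l'}>D$. The contraction is
\[
\sum_{i\ne i'}\lambda_i^l\lambda_{i'}^{l'}\prod_{r=1}^h\ip{\hat a_i|_{E_r},\hat a_{i'}|_{E_r}},
\]
for disjoint sets $E_1,\dots,E_h$. It vanishes unless all of them have $\Omega(n)$ elements. Condition on all $a_i|_{E_r}$ being nonzero, and let $Y_i$ be $\bigotimes_r\hat a_i|_{E_r}$ scaled to unit length. These vectors are independent, and by symmetry they satisfy the hypothesis of (B) with $M=\prod_r|E_r|\ge N$. With overwhelming probability, $\ip{Y_i,Y_{i'}}^2\le n^{-h+o(1)}$ for all $i\ne i'$. The contraction has modulus at most $\norm{\mathsf G-I}_{\mathrm{op}}$, whose expectation is at most $n^{-\delta/2+o(1)}$ by (B).
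\end{enumerate}

\emph{The moment.} A joint cumulant of coordinates of $x$ vanishes unless it has even order and all the coordinates coincide. By the moment--cumulant formula, $\E_x\prod_l\ip{T_l,x^{\otimes j_l}}$ is therefore a fixed linear combination of sums of the following form. Partition all the legs into classes of even size, give each class one index in $[n]$, and sum $\prod_lT_l$ over these indices. The sum is zero if a class contains two legs of the same tensor, because those legs have disjoint supports.

Whenever every index occurs in at least two different tensors, repeated use of Cauchy--Schwarz bounds such a sum by the product of the Frobenius norms. Suppose that some class has at least four legs. Fix its index $v$ and apply this bound to the other indices. Bound one of the slices at $v$ by \eqref{eq:fewer}, and sum the product of the remaining slice norms over $v$ by Cauchy--Schwarz. This gives $n^{-\delta/2+o(1)}$. Otherwise all classes are pairs. Choose two tensors that share a class, contract all the classes they share, and apply the same bound to the remaining indices. The claim about contractions completes the proof.
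\end{proof}

Let $n_{ib}$ be the number of nonzero entries of $a_i$ in $B_b$. For fixed $t$, call the weights and the partition \emph{regular} if, for every block $b$:
\begin{itemize}
\item $|B_b|\ge n/(2m)$, and $|n_{ib}-\ell|\le\sqrt n\log n$ for all $i$;
\item $|\sum_{j\in B_b}a_{ij}a_{i'j}|\le\sqrt n\log n$ for all $i\ne i'$;
\item in any set of at most $t$ neurons, each one has at least $\rho(1-\rho)^tn/(2m)$ \emph{private} coordinates in $B_b$, where its weight is nonzero and the other weights are zero.
\end{itemize}
By Hoeffding's inequality, regularity has overwhelming probability.

As a function of $x$, $\psi(G_i)$ is symmetric in the nonzero products $a_{ij}x_j$ within each block. So it is a linear combination of the orthogonal polynomials $H_{\alpha,i}$. Let $[\psi(G_i)]_L$ keep the terms with $\max_b\alpha_b\le L$.

\begin{lemma}\label{lem:trunc}
Assume regularity and fix $L$. For distinct $i_1,\dots,i_t$ and any $\psi^1,\dots,\psi^t:\Z^m\to[-1,1]$,
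\[
\Big|\E_x\prod_l\psi^l(G_{i_l})-\E_x\prod_l[\psi^l(G_{i_l})]_L\Big|=O(n^{mt-L/5}).
\]
\end{lemma}

\begin{proof}
Rename the neurons $1,\dots,t$. By the discrete Fourier transform, on $\{-n,\dots,n\}^m$ each $\psi^l$ is a combination of $(2n+1)^m$ exponentials, with coefficients of modulus at most $1$. For exponentials, both expectations factor over the blocks, and the untruncated factors have modulus at most $1$. So it suffices to prove the bound $O(n^{-L/5})$ for one block $B_b$ and the functions
\[
e^{\mathrm i\theta_lG_{lb}}=\prod_{j\in B_b:\ a_{lj}\ne0}(\cos\theta_l+\mathrm i\,a_{lj}x_j\sin\theta_l).
\]
Adding $\pi$ to $\theta_l$ multiplies this by a constant sign, so we may assume that $|\theta_l|\le\pi/2$.

Suppose that some $|\theta_l|>n^{-1/2}\log n$. Averaging over the private coordinates of neuron $l$ bounds the untruncated expectation by $|\cos\theta_l|^{\Omega(n)}=n^{-\omega(1)}$. The truncation of the $l$-th function is bounded by $(n+1)^L|\cos\theta_l|^{n_{lb}-L}=n^{-\omega(1)}$, and the other truncations by $(n+1)^L$. So both expectations are $n^{-\omega(1)}$.

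Otherwise, the untruncated expectation is $P(u)\prod_l(\cos\theta_l)^{n_{lb}}$ at $u_l=\mathrm i\tan\theta_l$, where
\[
P(u)=\prod_{j\in B_b}\E_{x_j}\prod_{l=1}^t(1+u_la_{lj}x_j).
\]
Truncation deletes the monomials of $P$ in which some variable has degree greater than $L$. For complex $u$ with all $|u_l|\le r:=n^{-1/4}/\log n$, regularity gives
\[
P(u)=\exp\Big(\sum_{l<l'}u_lu_{l'}\sum_{j\in B_b}a_{lj}a_{l'j}+O(nr^4)\Big)=O(1).
\]
By Cauchy's estimate, each coefficient of total degree $h$ is $O(r^{-h})$. At our point, $|u_l|/r\le2n^{-1/4}\log^2n$. So the deleted terms sum to $O(n^{-L/5})$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:moments}]
Let $L=5t(m+D+2)$. Call the weights and the partition \emph{good} if they are regular, and $\Delta\le n^{-\delta/8}$ in Lemma \ref{lem:poly} for every list of at most $t$ vectors in $\{0,\dots,L\}^m$ that are not all zero. By Markov's inequality this has probability $1-o(1)$. Hence, with probability $1-o(1)$ over the weights, the event $\cG$ that the partition is good has probability $1-o(1)$. Fix such weights.

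Expand the product of the sums $X(\psi^l)$ and group equal indices. Every admissible family satisfies $\sum_i\E\psi_i(\tilde G_i)^2\le\beta$. So the termwise product of two or more admissible families is admissible of type (I). It therefore suffices to show, for any at most $t$ admissible families, that
\begin{equation}\label{eq:goal}
\sum\nolimits^*\E\Big[\prod_l\psi^l_{i_l}(G_{i_l})\,\Big|\,\cG\Big]=\sum\nolimits^*\prod_l\E\,\psi^l_{i_l}(\tilde G_{i_l})+o(1).
\end{equation}

\emph{One neuron.} Fix a good partition, and let $e_i=(n_{ib}\bmod2)_{b\le m}$. Compare a sum of $n_{ib}$ uniform signs with a sum of $\ell+e_{ib}$ uniform signs. By Stirling's formula, their probability mass functions agree up to a factor $1+o(1)$ on $[-\sqrt n\log n,\sqrt n\log n]$. Both lie in this interval with overwhelming probability. Also, $\Pr[\tilde e_i=e_i]=2^{1-m}$. So, uniformly over $\psi:\Z^m\to[-1,1]$,
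\begin{equation}\label{eq:single}
\big|\E_x\psi(G_i)-\E[\psi(\tilde G_i)\mid\tilde e_i=e_i]\big|\le o(1)\cdot\E|\psi(\tilde G_i)|+n^{-\omega(1)} .
\end{equation}
In particular, $\sum_i\E_x|\psi_i(G_i)|=O(1)$ for families of type (I), and $\sum_i\E_x\psi_i(G_i)^2=O(1)$ for families of type (II).

\emph{Averaging over $x$.} By Lemma \ref{lem:trunc}, truncating all the functions changes the sum by $O(N^tn^{mt-L/5})=o(1)$. Write
\[
[\psi^l_i(G_i)]_L=\sum_\alpha\lambda^{l,\alpha}_iH_{\alpha,i},\qquad\lambda_i^{l,\alpha}=\frac{\E_x[\psi_i^l(G_i)H_{\alpha,i}]}{\E_xH_{\alpha,i}^2}.
\]
By regularity, the denominators are $\Theta(1)$. For type (I), fact (A) gives $|\lambda_i^{l,\alpha}|\le n^{o(1)}\E_x|\psi_i^l(G_i)|+n^{-\omega(1)}$. Hence $\norm{\lambda^{l,\alpha}}_1\le n^{o(1)}$.

For type (II), Cauchy--Schwarz gives $\norm{\lambda^{l,\alpha}}_2=O(1)$. Moreover, $\lambda^{l,\alpha}=0$ when $|\alpha|\le D$. Indeed, replacing $x$ by $x^u$ sends $G_i$ to $u\circ G_i$, and multiplies $H_{\alpha,i}$ by $\prod_bu_b^{\alpha_b}\in\cP_D$. So the average over $u$ vanishes, because $\psi_i^l$ is balanced.

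Thus every $\lambda^{l,\alpha}$ is $n^{o(1)}$ times an $\alpha$-bounded vector. Since the partition is good, the terms in which some $\alpha$ is nonzero contribute at most $n^{-\delta/8+o(1)}$. We conclude that
\[
\sum\nolimits^*\E_x\prod_l\psi^l_{i_l}(G_{i_l})=\sum\nolimits^*\prod_l\E_x\psi^l_{i_l}(G_{i_l})+o(1).
\]

\emph{Averaging over the partition.} If some family is of type (II), its means vanish in both models, and \eqref{eq:goal} follows. Suppose that all the families are of type (I), and let $\mu_i^l(e)=\E[\psi^l_i(\tilde G_i)\mid\tilde e_i=e]$. Then $\sum_i\max_e|\mu^l_i(e)|\le2^m\beta$. By \eqref{eq:single}, the last sum equals $\sum^*\prod_l\mu_{i_l}^l(e_{i_l})+o(1)$. It remains to show that, given $\cG$, the law of $(e_{i_l})_l$ is within total variation distance $o(1)$ of the law of $(\tilde e_{i_l})_l$, uniformly over distinct indices.

Conditioning on $\cG$ changes any law by $o(1)$, so we consider the unconditioned partition. Fix the blocks of all coordinates other than the private coordinates $j>k$ of these neurons. The vectors $e_{i_l}$ are then independent. Each is the endpoint of a walk on $\{0,1\}^m$ that flips a uniform coordinate $\Omega(n)$ times. This walk has eigenvalues $1-2h/m$ for $0\le h\le m$. So its endpoint is exponentially close to uniform on the set $\{e:\sum_be_b\equiv\norm{a_{i_l}}_1\pmod2\}$, which is the law of $\tilde e_{i_l}$. This proves \eqref{eq:goal}.
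\end{proof}

\end{document}
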